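\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\mr}{\mathrm{mr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of Proposition \ref{#1}}}

\title{The Price of Approximate Sparsity\\ in Random Forest Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction of a random forest can be explained by a set of features that forces the outcome of the vote (a \emph{sufficient reason}), or by one that forces a majority of the individual trees (a \emph{majoritary reason}). Minimizing these explanations is $\Sigma_2^p$-complete and {\sf NP}-complete, respectively. In this paper, we strengthen both results to inapproximability theorems. For every $\varepsilon>0$, it is $\Sigma_2^p$-hard to decide whether $n^\varepsilon$ of the $n$ features form a sufficient reason or more than $n^{1-\varepsilon}$ are needed, even for forests of total size $O(n)$ whose trees have depth two. The exponent and the depth are both optimal. At depth four, the second alternative becomes ``all but $n^{1-\delta}$ features are needed'', for some $\delta>0$. For minimal majoritary reasons of a forest $F$ with $m$ trees, we raise the hardness factor under ${\sf P}\neq{\sf NP}$ from $\Omega(\log|F|)$ to $2^{\Omega(\sqrt{\log|F|})}$, and we give an $O(\sqrt m\log|F|)$-approximation algorithm.
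\end{abstract}

\section{Introduction}

When a classifier takes part in a decision about a person, that person may ask which facts determined the outcome. An abductive explanation answers with a guarantee: it lists feature values that yield the same prediction whatever the remaining features are. Such a list is useful only if it is short enough to be read.

This paper is about short explanations for \emph{random forests}, which classify by a majority vote among decision trees. Audemard et al.\ \cite{source} showed that minimizing a sufficient reason for a forest is $\Sigma_2^p$-complete. They introduced majoritary reasons as a cheaper substitute, and showed that minimizing those is {\sf NP}-complete.

These results concern exact minimization. A user would often accept an explanation somewhat longer than the shortest one, and explanation tools routinely call {\sc SAT} solvers. We therefore ask how close to the minimum an efficient algorithm can get, with or without a {\sc SAT} oracle.

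\paragraph{Related Work.}
Recognizing a sufficient reason for a forest is {\sf DP}-complete \cite{IM}. Bassan et al.\ \cite{BAZK} point out a gap in the $\Sigma_2^p$-hardness argument of \cite{source}, give another proof, and extend the result to base models of constant size. Our proofs rely on neither argument.

Inapproximability at the second level of the polynomial hierarchy goes back to Umans \cite{Umans}, who created gaps with dispersers. Ta-Shma, Umans and Zuckerman \cite{TUZ} improved the factor to $n^{1-\varepsilon}$ for problems such as \textsc{Monotone Minimum Weight Word}, where a solution cannot fix the universally quantified variables. The closest result to ours is due to Blanc et al.\ \cite{BKLST}: for an \emph{arbitrary Boolean circuit} with $n$ inputs, it is $\Sigma_2^p$-hard to distinguish a shortest sufficient reason of size at most $k$ from one of size more than $kn^{1-\varepsilon}$. Their factor is measured in the number of inputs, which can be much smaller than the circuit. It does not carry over to forests by the usual encoding of gates with new variables, because these variables become features, and an explanation may fix them.

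For majoritary reasons, the best {\sf NP}-hardness factor that we know of is $\Omega(\log|F|)$. It holds for one tree, by the reduction from \textsc{Hitting Set} in \cite{OPRS} and the hardness of that problem \cite{RS}. Majoritary reasons also generalize \textsc{Minimum $k$-Union}. Hence larger factors follow from the hardness of \textsc{Densest $k$-Subgraph} \cite{Man}, but under an almost-exponential time hypothesis, which is much stronger than ${\sf P}\neq{\sf NP}$.

\paragraph{Contributions.}
Our main result (Proposition~\ref{p:two}) is that minimal sufficient reasons are $\Sigma_2^p$-hard to approximate within $|F|^{1-\varepsilon}$, where $|F|$ is the \emph{total size} of the forest. This holds for trees of depth two, with each feature used by a bounded number of trees. It implies the $\Sigma_2^p$-hardness results for forests in \cite{source,BAZK} and the theorem for circuits in \cite{BKLST}.

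We then go past the factor $n^{1-\varepsilon}$ in two ways. At depth four, it is $\Sigma_2^p$-hard to discard even one percent of the features when $n^\varepsilon$ of them would suffice (Proposition~\ref{p:four}). Under a subexponential-time assumption, the best ratio attainable in polynomial time with a {\sc SAT} oracle is $n/(\log n)^{\Theta(1)}$ (Proposition~\ref{p:log}).

For minimal majoritary reasons, we rule out the ratio $2^{\gamma\sqrt{\log|F|}}$ for some $\gamma>0$, assuming only ${\sf P}\neq{\sf NP}$ (Proposition~\ref{p:maj}). This exceeds every polylogarithmic factor. On the other hand, a ratio of roughly $\sqrt{|F|}$ is attainable without any oracle (Proposition~\ref{p:alg}). All proofs are collected in the appendix.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ is in base two. A \emph{decision tree} over $n$ Boolean features is a binary tree whose internal nodes test features and whose leaves are labeled $0$ or $1$. No feature is tested twice on a path. The \emph{depth} is the largest number of tests on a path. A \emph{random forest} is a list $F=(T_1,\dots,T_m)$ of decision trees, with $F(\vec z)=1$ exactly when more than $m/2$ trees output $1$ on $\vec z$. Its size $|F|$ is its total number of nodes, and its depth is that of its deepest tree. Throughout, the instance $\vec x$ to be explained satisfies $F(\vec x)=1$.

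\begin{definition}
A set $S\subseteq[n]$ is \emph{sufficient} for a Boolean function $f$ at $\vec x$ if $f(\vec z)=1$ for every $\vec z$ that agrees with $\vec x$ on $S$. A \emph{sufficient reason} is an inclusion-minimal set that is sufficient for $F$. A \emph{majoritary reason} is an inclusion-minimal set that is sufficient for more than $m/2$ trees of $F$. As in \cite{source}, a reason of least cardinality is called \emph{minimal}. The two least cardinalities are denoted $\sr(F,\vec x)$ and $\mr(F,\vec x)$.
\end{definition}

\begin{example}
Let $T_1,T_2,T_3$ compute $z_1\wedge z_2$, $z_1\wedge\neg z_2$ and $z_3$, and let $\vec x=(1,1,1)$. The forest computes $z_1\wedge z_3$, so $\sr(F,\vec x)=2$. A majoritary reason has to force both $T_1$ and $T_3$, so $\mr(F,\vec x)=3$.
\end{example}

An algorithm has \emph{ratio} $\rho$ if it always returns a reason of the required kind whose size is at most $\rho$ times the minimum.

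We use two ways of specifying forests. A \emph{score} $Q$ is a formal sum of signed monomials $\pm z_{i_1}\cdots z_{i_h}$, each a product of $h\geq1$ distinct Boolean variables. Monomials may be repeated, and $\|Q\|$ counts them with repetition. Any integer polynomial without constant term can be written as a score, using $z^2=z$.

\begin{proposition}\label{p:score}
A score $Q$ of degree at most $k$ can be turned in polynomial time into a forest $F_Q$ of depth at most $k$ and size at most $(2k+2)\|Q\|+1$, such that $F_Q(\vec z)=1$ if and only if $Q(\vec z)\geq0$. Each variable occurs in as many trees of $F_Q$ as monomials of $Q$.
\end{proposition}

In particular $F_Q(\vec0)=1$. The second translation is suited to majoritary reasons. A \emph{positive CNF} is a family of nonempty sets of features, called clauses. A set $S$ \emph{satisfies} it if $S$ meets every clause.

\begin{proposition}\label{p:cnf}
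Given positive CNFs $\Phi_1,\dots,\Phi_p$ and $\tau\in[p]$, one can build in polynomial time a forest $F$ with $F(\vec1)=1$ such that $\mr(F,\vec1)$ is the least size of a set satisfying at least $\tau$ of the $\Phi_i$.
\end{proposition}

\section{Approximating Random Forest Explanations}

\subsection{Sufficient Reasons}

A \emph{sentence of size $r\geq2$} is a statement
\[
\Psi:\qquad \exists y\in\{0,1\}^r\ \ \forall w\in\{0,1\}^r\quad \varphi(y,w)=0,
\]
where $\varphi$ is a Boolean circuit with at most $r$ gates. Deciding such sentences is $\Sigma_2^p$-complete \cite{Sto}. Dummy variables give the stated form, and they also let us assume that $r$ is large. All lower bounds of this subsection come from one reduction.

\begin{proposition}\label{p:core}
There are constants $c$ and $\Delta$ with the following property. Given a sentence $\Psi$ of size $r$ and $K=2^\kappa$ with $\kappa\in[r]$, one can compute in time $\poly(K,r)$ a score $Q$ of degree at most two on $n$ variables such that:
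\begin{enumerate}
\item $K\leq n\leq Kr^c$, and each variable occurs in at most $\Delta$ monomials;
\item if $\Psi$ is true, then $\sr(F_Q,\vec0)\leq r^c$;
\item if $\Psi$ is false, then $\sr(F_Q,\vec0)>K$.
\end{enumerate}
\end{proposition}

Think of an explainer who fixes some variables to zero, and of an opponent who then tries to make the score negative. The score describes a network in which the opponent moves tokens carrying prefixes of $y$. A token repeatedly splits into its two extensions, and a complete string $y$ must be refuted by some $w$. Each prefix also has a few \emph{exits}, where its token disappears. Following the idea of Umans \cite{Umans}, we take them from a disperser.

If some $y$ cannot be refuted, the explainer wins by blocking the exits of its prefixes. If every $y$ can be refuted, the disperser lets the opponent get by with $O(K)$ tokens per level. The difficulty is that the explainer may spend its budget on any variables, including those that implement the network. Protecting each of them with $K$ copies would square the size. Instead, the opponent routes the tokens around the fixed variables, for which a network of width $O(K)$ is enough. Choosing $K$ to be a large power of $r$ gives our main result.

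\begin{proposition}\label{p:two}
For every $\varepsilon\in(0,\frac12)$, given a forest $F$ over $n$ features and an instance $\vec x$, it is $\Sigma_2^p$-hard to distinguish
\[
\sr(F,\vec x)\leq n^{\varepsilon}\qquad\text{from}\qquad\sr(F,\vec x)>n^{1-\varepsilon}.
\]
This holds even if $F$ has depth two, $|F|=O(n)$, and each feature occurs in at most $\Delta$ trees. Consequently, unless $\Sigma_2^p={\sf P}^{\sf NP}$, no polynomial-time algorithm with a {\sc SAT} oracle has ratio $|F|^{1-\varepsilon}$ on these forests, for any fixed $\varepsilon>0$.
\end{proposition}

The exponent is optimal, since any sufficient reason achieves ratio $n$, and one can be found with $n$ oracle calls. The depth is optimal too: a forest of depth one is a linear threshold function, for which minimal sufficient reasons are computable in polynomial time \cite{BMPS}.

Proposition~\ref{p:two} leaves open the possibility that, whenever a very short reason exists, we can at least discard most of the features. At depth four this fails as well.

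\begin{proposition}\label{p:four}
For every $\varepsilon\in(0,\frac12)$ there is $\delta>0$ such that, for forests of depth four and size at most $n^{1+\varepsilon}$, it is $\Sigma_2^p$-hard to distinguish
\[
\sr(F,\vec x)\leq n^{\varepsilon}\qquad\text{from}\qquad\sr(F,\vec x)>n-n^{1-\delta}.
\]
\end{proposition}

A term of the form $n^{1-\delta}$ is unavoidable. Suppose that $\sr(F,\vec x)\leq k$, and split the features into $k+1$ nearly equal parts. One part misses a minimal reason, so $k+1$ oracle calls suffice to discard $\lfloor n/(k+1)\rfloor$ features.

Since Proposition~\ref{p:core} allows $K$ to be superpolynomial in $r$, it also determines the best ratio up to a polylogarithmic factor.

\begin{proposition}\label{p:log}
For every integer $\rho\geq1$, a sufficient reason of size at most $\rho\cdot\sr(F,\vec x)$ can be found with $2^{\lceil n/\rho\rceil}+n$ calls to a {\sc SAT} oracle. Thus ratio $\lceil n/\log n\rceil$ is attainable in polynomial time with this oracle.

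Conversely, assume that for some $\gamma>0$, some language in $\Sigma_2^p$ cannot be decided with a {\sc SAT} oracle in time $O(2^{\ell^\gamma})$ on inputs of length $\ell$. Then there is a constant $C$ such that no polynomial-time algorithm with a {\sc SAT} oracle has ratio $n/(\log n)^C$ for all large $n$, even on forests of depth two and size $O(n)$.
\end{proposition}

\subsection{Majoritary Reasons}

Once we have decided which trees to force, finding a short majoritary reason is a hitting set problem, and it has a logarithmic approximation. The next result shows that choosing the trees makes the problem much harder.

\begin{proposition}\label{p:maj}
There is a constant $\gamma>0$ such that, unless ${\sf P}={\sf NP}$, no polynomial-time algorithm for minimal majoritary reasons has ratio $2^{\gamma\sqrt{\log|F|}}$.
\end{proposition}

A natural reduction starts from a constraint system and creates one tree for each way of satisfying each constraint. It fails because an explanation can collect many votes from a few constraints, by satisfying each of them in many ways. Our reduction makes this concentration expensive. Each tree is about $t$ constraints, and it needs features that describe $t$ \emph{pairs} of constraints. When all constraints are in use, one such feature serves $2^t$ trees. When only a minority are in use, it typically serves exponentially fewer.

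Majoritary reasons nevertheless escape the almost linear lower bound of Proposition~\ref{p:two}. The following bound parallels the $O(\sqrt m)$-approximation for \textsc{Minimum $k$-Union} of Chlamt\'a\v{c} et al.\ \cite{CDKKR}, from which we borrow the idea of treating the last $\sqrt m$ objects separately.

\begin{proposition}\label{p:alg}
For a forest with $m$ trees, a majoritary reason of size at most $2\sqrt m\,(1+\ln|F|)\cdot\mr(F,\vec x)$ can be computed in polynomial time.
\end{proposition}

\section{Conclusion}

Allowing approximation does not bring minimal sufficient reasons within reach of a {\sc SAT} oracle. In the worst case, the trivial ratio is nearly optimal, already for sparse forests of depth two. Minimal majoritary reasons admit a substantially better ratio, but not a polylogarithmic one. Our bounds for them do not match, and we leave open whether some polynomial factor is {\sf NP}-hard. We also do not know whether Proposition~\ref{p:four} holds at a smaller depth.

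\section*{Proofs}

We use three published tools.

\paragraph{Dispersers \cite{TUZ}.}
For all $\kappa\in[r]$ there is a map $E:\{0,1\}^r\times\{0,1\}^{s}\to\{0,1\}^{d'}$, computable in time $\poly(r)$, with $s=O(\log r)$ and $d'\geq\kappa-O(\log r)$, such that $|E(A\times\{0,1\}^s)|\geq2^{d'}/2$ whenever $|A|\geq2^\kappa$. The implicit constants are absolute.

\paragraph{Expanders \cite{AB}.}
There is a constant $D_0\geq4$ such that, for every $N$, one can build in time $\poly(N)$ a $D_0$-regular multigraph on $N$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\frac12$. It has the following properties.
\begin{itemize}
\item[(E1)] At least $|X|$ edges leave any set $X$ of at most $N/2$ vertices.
\item[(E2)] If no edge of the $j$-th power of the graph joins $X$ to $Y$, then $|X||Y|\leq4^{-j}N^2$.
\item[(E3)] If $|X|\leq N/4$, a uniformly random walk with $L$ positions has more than $L/2$ of them in $X$ with probability $O(2^{-\Omega(L)})$ \cite{Gil}.
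\end{itemize}

\paragraph{Low-error PCPs (\cite{DFKRS}; see \cite[Theorem 1.5]{DHK}).}
There are a constant $a$ and a polynomial-time algorithm with the following behavior. Given a formula of length $\ell$, and with $b=\sqrt{\log\ell}$, it outputs a list $\mathcal C$ of constraints, each on at least one and at most $a$ variables, over an alphabet $\Sigma$ of size $2^{O(b)}$. If the formula is satisfiable, some assignment satisfies all of $\mathcal C$. Otherwise, every assignment satisfies at most a fraction $2^{-b}$ of $\mathcal C$.

\proofof{p:score}
\begin{proof}
A monomial $\mu$ of degree at most $k$ and its negation both have decision trees of depth at most $k$ with at most $2k+1$ nodes. For each term $+\mu$, take a tree for $\mu$ and a $1$-leaf. For each term $-\mu$, take a tree for $\neg\mu$ and a $0$-leaf. These pairs cast $1+\mu$ and $1-\mu$ positive votes, respectively. Add one more $1$-leaf. Of the $2\|Q\|+1$ trees, exactly $\|Q\|+1+Q(\vec z)$ output $1$.
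\end{proof}

\proofof{p:cnf}
\begin{proof}
We encode each formula as in the hitting set reduction of \cite{OPRS}. Let $T_i$ reject exactly those vectors whose set of zero coordinates is a clause of $\Phi_i$. The trie of these vectors gives a decision tree of polynomial size. We have $T_i(\vec1)=1$, and $S$ is sufficient for $T_i$ at $\vec1$ if and only if no clause of $\Phi_i$ is disjoint from $S$. Add $p-\tau+1$ trees that are $1$-leaves and $\tau$ that are $0$-leaves. There are now $2p+1$ trees, and forcing $p+1$ of them amounts to forcing $\tau$ of the $T_i$.
\end{proof}

\proofof{p:core}
\begin{proof}
Let $d=\kappa+5$, $M=2^d=32K$ and $B=8d+1$. The elements of $\{0,1\}^d$ are called \emph{columns}.

\medskip\noindent\emph{Step 1: exits.}
For $y\in\{0,1\}^r$, take the outputs of the disperser on $y$ over all seeds. If $d'\geq d$, truncate them to $d$ bits. Otherwise, extend them to $d$ bits in all $2^{d-d'}\leq\poly(r)$ ways. This gives a set $\Gamma(y)$ of at most $\poly(r)$ columns, computable in time $\poly(r)$. For a shorter string $p$, put $\Gamma(p)=\Gamma(p0\cdots0)$. Neither truncation nor extension decreases the density of a set. Hence, for every set $A$ of strings of a common length,
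\begin{equation}\label{e:disp}
|A|\geq K\quad\Longrightarrow\quad\Big|\bigcup_{p\in A}\Gamma(p)\Big|\geq16K.
\end{equation}

\noindent\emph{Step 2: the network.}
We put $r$ butterfly networks in series. There is a \emph{cell} $(j,u)$ for each \emph{layer} $j\in\{0,\dots,rd\}$ and each column $u$. For $j=(i-1)d+h$ with $i\in[r]$ and $h\in[d]$, there is a \emph{link} from $(j-1,u)$ to $(j,u')$ whenever $u$ and $u'$ agree outside coordinate $h$. This link belongs to \emph{stage} $i$. For any columns $u,v$, there is a unique path $\pi_i(u,v)$ from $((i-1)d,u)$ to $(id,v)$. After $h$ steps it is in column
\begin{equation}\label{e:path}
(v_1,\dots,v_h,u_{h+1},\dots,u_d).
\end{equation}

Each link of stage $i$ has $B$ \emph{slots}. A slot consists of $i+1$ Boolean variables: a presence bit and a string $p\in\{0,1\}^i$. If the presence bit is $1$, the slot carries the \emph{token} $p$. Each cell $(0,u)$ has a variable $s_u$. Each cell $(rd,u)$ has $r$ \emph{witness} variables for every slot of its incoming links. Each cell has a rule about its multisets of incoming and outgoing tokens:
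\begin{itemize}
\item[(R0)] At $(0,u)$: if $s_u=1$, the outgoing tokens are $0$ and $1$, once each. If $s_u=0$, there are none.
\item[(R1)] At $(j,u)$, with $j$ not a multiple of $d$: the two multisets are equal.
\item[(R2)] At $(id,u)$, with $0<i<r$: the outgoing multiset is obtained from the incoming one by deleting every $p$ with $u\in\Gamma(p)$, and replacing every other $p$ by $p0$ and $p1$.
\item[(R3)] At $(rd,u)$: every incoming token $y$ satisfies $\varphi(y,w)=1$, where $w$ is the witness of its slot.
\end{itemize}
Every rule is checked by a circuit of size $\poly(r)$, and holds when all variables that it reads are zero.

\medskip\noindent\emph{Step 3: the score.}
Write the circuit of a cell $\nu$ with binary AND gates and negations. Give each AND gate $g$ a new variable $z_g$. Represent the value of $g$ by $z_g$ if $g$ evaluates to $0$ on the all-zero input, and by $1-z_g$ otherwise. Represent the negation of a value $\alpha$ by $1-\alpha$. For an AND gate with represented inputs $\alpha,\beta$ and represented value $\omega$, Rosenberg's penalty \cite{Ros}
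\[
\alpha\beta-2\alpha\omega-2\beta\omega+3\omega
\]
is zero if $\omega=\alpha\beta$, and at least $1$ otherwise. Let $P_\nu$ be the sum of these penalties, plus $1$ minus the represented output of the circuit.

The polynomial $P_\nu$ has degree at most two and takes nonnegative integer values on Boolean points. If the rule of $\nu$ fails, then $P_\nu\geq1$. If it holds, the correct gate values give $P_\nu=0$. On the all-zero input, the correct values are $z_g=0$, so $P_\nu$ has no constant term. We can therefore write
\[
Q_0=2B\sum_\nu P_\nu-\sum_u s_u
\]
as a score, without cancelling the terms $-s_u$. There are $M(rd+1)$ cells, so $\|Q_0\|\leq K\poly(r)$. Each variable concerns at most two cells, so it occurs in at most $\poly(r)$ monomials.

\medskip\noindent\emph{Step 4: true sentences.}
Suppose that $\varphi(y,w)=0$ for all $w$. Let $S$ consist of all variables of the links entering the cells $(id,u)$ with $0<i<r$ and $u\in\Gamma(y_1\cdots y_i)$. Then $|S|\leq\poly(r)$.

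Consider any assignment that vanishes on $S$. Call a token \emph{marked} if it is a prefix of $y$. Let $\mathrm{in}(\nu)$ and $\mathrm{out}(\nu)$ count the marked tokens entering and leaving $\nu$, with the conventions $\mathrm{in}(0,u)=s_u$ and $\mathrm{out}(rd,u)=0$.

If the rule of $\nu$ holds, then $\mathrm{in}(\nu)=\mathrm{out}(\nu)$. This is immediate for (R0) and (R1). For (R2), no marked token is deleted, by the choice of $S$. A marked token has exactly one marked extension, and an unmarked token has none. For (R3), the token $y$ cannot enter, as it has no witness. Whether or not the rule holds, $\mathrm{in}(\nu)-\mathrm{out}(\nu)\leq2B$. The contributions of the links cancel when we sum over all cells, so
\[
\sum_us_u=\sum_\nu\big(\mathrm{in}(\nu)-\mathrm{out}(\nu)\big)\leq2B\sum_\nu P_\nu .
\]
Thus $Q_0\geq0$, and $S$ is sufficient.

\medskip\noindent\emph{Step 5: false sentences.}
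Suppose that every $y$ has a $w$ with $\varphi(y,w)=1$, and let $S$ be any set of at most $K$ variables. Assign each link variable to the cell that the link enters, and every other variable to its own cell. A cell is \emph{damaged} if it is assigned a variable of $S$. At most $K$ cells are damaged.

We shall set exactly one $s_u$ to $1$ and place tokens so that all rules hold and no token enters or leaves a damaged cell. This is enough. Indeed, set all unused slots and witnesses to zero, and give all gates their correct values. The circuit of a damaged cell then reads only zeros, so its gate variables are zero too. The assignment therefore vanishes on $S$ and has $Q_0=-1$, which shows that $S$ is not sufficient.

We begin with a counting argument from fault-tolerant routing \cite{DPPU}. Call a column $v$ \emph{$i$-good} if there are at most $M/8$ columns $u$ for which $\pi_i(u,v)$ contains a damaged cell, endpoints included. By \eqref{e:path}, a cell lies on at most $M$ of the paths of stage $i$. So at most $KM$ of these paths contain a damaged cell, and at most $8K$ columns are not $i$-good.

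\smallskip
\emph{Choosing the tokens.} Let $A_0=R_0$ contain only the empty string. For $i=1,\dots,r$, put $A_i=\{p0,p1:p\in R_{i-1}\}$. If $i<r$, choose an inclusion-maximal matching in the bipartite graph that joins each $p\in A_i$ to the $i$-good columns of $\Gamma(p)$. Write $\col(p)$ for the partner of a matched string, and let $R_i$ be the set of unmatched strings.

We claim that $|R_i|\leq K$ and $|A_i|\leq2K$ throughout. If $|R_{i-1}|\leq K$, then $|A_i|\leq2K$. By maximality, every column in $\bigcup_{p\in R_i}\Gamma(p)$ is matched or is not $i$-good. There are at most $10K$ such columns, so \eqref{e:disp} gives $|R_i|<K$. This proves the claim. Finally, give the strings $p\in A_r$ arbitrary distinct $r$-good columns $\col(p)$.

\smallskip
\emph{Routing the tokens.} Treat the stages in the order $i=r,\dots,1$. When stage $i$ is reached, all strings of $A_i$ have distinct $i$-good columns. For each $p\in R_{i-1}$ in turn, we choose a column $u=\col(p)$, and send $p0$ and $p1$ along $\pi_i(u,\col(p0))$ and $\pi_i(u,\col(p1))$. Call a cell in layers $(i-1)d+1,\dots,id$ \emph{full} if it lies on at least $8d$ paths already chosen in this stage. We exclude the following values of $u$.
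\begin{itemize}
\item[(a)] If $i>1$, those that are not $(i-1)$-good or have already been given to a string of $A_{i-1}$. There are at most $10K$.
\item[(b)] Those for which one of the two paths contains a damaged cell. There are at most $2\cdot M/8=8K$.
\item[(c)] Those for which one of the two paths contains a full cell. There are at most $8K$, as we now show.
\end{itemize}
Fix a destination $v$ and $h\in[d]$. After $h$ steps, a path to $v$ is in one of the $2^{d-h}$ cells of that layer whose column begins with $v_1\cdots v_h$. Any chosen path through one of these cells ends in a column with the same prefix. The chosen paths have distinct ends, so at most $2^{d-h}$ of them pass through these cells. Hence at most $2^{d-h}/(8d)$ of the cells are full. By \eqref{e:path}, each full cell excludes $2^h$ values of $u$. Summing over $h$ and over the two destinations gives $2d\cdot M/(8d)=8K$.

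At most $26K<M$ columns are excluded, so a choice always exists. By (a), the strings of $A_{i-1}$ end up with distinct $(i-1)$-good columns when $i>1$, as the next stage requires. By (b), no token meets a damaged cell. By (c), no link carries more than $(8d-1)+2=B$ tokens, so the tokens fit in the slots.

Set $s_u=1$ only for the column of the empty string. Rules (R0) and (R1) hold by construction. For $0<i<r$, the cell $(id,u)$ receives the token $p\in A_i$ with $\col(p)=u$, if there is one, and nothing else. If there is none, it emits nothing. If $p$ is matched, then $u\in\Gamma(p)$ and the cell emits nothing. If $p\in R_i$, then $u$ is $i$-good and unmatched, so $u\notin\Gamma(p)$ by maximality, and the cell emits $p0$ and $p1$. Thus (R2) holds. Rule (R3) is met by supplying a witness for each string of $A_r$.

\medskip\noindent\emph{Step 6: bounding occurrences.}
We apply the expander replacement of \cite{PY}. Discard the variables that do not occur in $Q_0$. Give every occurrence of a variable its own copy, and put an expander on the copies of each variable. For each edge between distinct copies $z,z'$, add $(z-z')^2=z+z'-2zz'$. Call the resulting score $Q$. Each copy occurs in at most $\Delta=1+3D_0$ monomials. The number $n$ of copies satisfies $M\leq n\leq2\|Q_0\|\leq K\poly(r)$.

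Given an assignment $\vec z\,'$ to the copies, let $\vec z$ give each original variable a majority value among its copies. Each dissenting copy changes one monomial of $Q_0$ by at most $1$. By (E1), the added terms sum to at least the number of dissenting copies. Hence $Q(\vec z\,')\geq Q_0(\vec z)$, with equality if no copy dissents.

It follows that the copies of the variables in a sufficient set for $F_{Q_0}$ form a sufficient set for $F_Q$, which is larger by a factor of at most $\poly(r)$. Conversely, the originals of the copies in a sufficient set for $F_Q$ form a sufficient set for $F_{Q_0}$. Together with Steps 4 and 5, this proves the proposition for a large enough absolute constant $c$.
\end{proof}

\proofof{p:two}
\begin{proof}
Apply Proposition~\ref{p:core} with $\kappa=\lceil(c/\varepsilon)\log r\rceil$, which is at most $r$ for large $r$. The reduction takes polynomial time, and $r^c\leq K^\varepsilon\leq n^\varepsilon$. If $\Psi$ is true, then $\sr(F_Q,\vec0)\leq n^\varepsilon$. Otherwise, $\sr(F_Q,\vec0)>K\geq n/r^c\geq n^{1-\varepsilon}$. Since $\|Q\|\leq\Delta n$, Proposition~\ref{p:score} gives the stated restrictions on the forest.

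An algorithm of ratio $n^{1-2\varepsilon}$ separates the two cases, and $|F_Q|^{1-3\varepsilon}\leq n^{1-2\varepsilon}$ for large $n$. As $\varepsilon$ can be arbitrarily small, the last assertion follows.
\end{proof}

\proofof{p:four}
\begin{proof}
Let $Q$ be given by Proposition~\ref{p:core}, with variables indexed by $[n_0]$, where $K\leq n_0\leq Kr^c$. We choose $K$ at the end. By (E2), a power of an expander gives a $D$-regular multigraph $H$ on $[n_0]$, with $D\leq\poly(r)$, such that
\begin{equation}\label{e:mix}
|X||Y|\leq\frac{n_0^2}{3r^{c+1}}\quad\text{whenever no edge joins $X$ to $Y$.}
\end{equation}
Take a prime $q$ between $\max(D,6r)$ and $2\max(D,6r)$. At each vertex $u$, label the $D$ edges leaving $u$ by distinct elements of $\mathbb F_q$.

Give each vertex $u$ its own $3rD$ \emph{blocks} of features. A block $J$ has one feature $z_{J,\alpha}$ for each $\alpha\in\mathbb F_q^4$, so there are $n=3rDq^4n_0$ features in all. For $i\in[n_0]$, let $\zeta_i$ be the sum of the products $z_{J,\alpha}z_{J,\beta}$ over all edges from a vertex $u$ to $i$, all blocks $J$ of $u$, and all unordered pairs $\alpha\neq\beta$ whose inner product is the label of that edge at $u$. Define
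\[
Q'=Q(\zeta_1,\dots,\zeta_{n_0})+2\Delta\sum_i\zeta_i(\zeta_i-1).
\]
This expands into a score of degree at most four, with $\|Q'\|\leq n_0\poly(r)$.

\medskip\noindent\emph{True sentences.}
The $\zeta_i$ are nonnegative integers. Put $\bar\zeta_i=\min(\zeta_i,1)$. Consider a monomial of $Q$, and let $\zeta_i$ be the largest value among its variables. If $\zeta_i\leq1$, passing from $\zeta$ to $\bar\zeta$ does not change the monomial. Otherwise it changes by at most $\zeta_i^2\leq2\zeta_i(\zeta_i-1)$. Each variable occurs in at most $\Delta$ monomials, so $Q'(\vec z)\geq Q(\bar\zeta)$.

Let $S$ be sufficient for $F_Q$, with $|S|\leq r^c$. Fix to zero all features in the blocks of all neighbors of $S$ in $H$. Then $\bar\zeta$ vanishes on $S$, so $Q'\geq0$. Hence $\sr(F_{Q'},\vec0)\leq r^c\cdot3rD^2q^4\leq\poly(r)$.

\medskip\noindent\emph{False sentences.}
We first recall a standard character sum estimate (see \cite{HI}). Let $Z\subseteq\mathbb F_q^4$ and $\lambda\in\mathbb F_q$. For a nontrivial additive character $\chi$, the matrix $(\chi(\langle\alpha,\beta\rangle))_{\alpha,\beta}$ is $q^2$ times a unitary matrix, so its sum over $Z\times Z$ has absolute value at most $q^2|Z|$. Expanding the indicator of $\langle\alpha,\beta\rangle=\lambda$ in characters shows that at least $|Z|^2/q-q^2|Z|$ pairs in $Z\times Z$ have inner product $\lambda$. If $|Z|\geq2q^3$, this exceeds $|Z|$, so one of these pairs has $\alpha\neq\beta$.

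Now let $S'$ be a set of features that leaves at least $n/r$ features free. Call a block \emph{usable} if at least $q^4/(3r)\geq2q^3$ of its features are free. Call a vertex \emph{rich} if at least $D$ of its blocks are usable. Unusable blocks contain at most $n/(3r)$ free features, and so do the usable blocks of vertices that are not rich. Hence at least $n_0/(3r)$ vertices are rich. By \eqref{e:mix}, the set $Y$ of vertices with no rich neighbor has size at most $n_0/r^c\leq K$.

By Proposition~\ref{p:core}, some $\xi\in\{0,1\}^{n_0}$ vanishes on $Y$ and has $Q(\xi)<0$. For each $i$ with $\xi_i=1$, choose one edge from a rich vertex $u$ to $i$. At most $D$ edges are chosen at any $u$, so each can be given its own usable block of $u$. In that block, set to $1$ two distinct free features whose inner product is the label of the edge. Set all other features to zero. Each block used contributes $1$ to the intended $\zeta_i$ and nothing to the others. So $\zeta=\xi$ and $Q'=Q(\xi)<0$. Thus $S'$ is not sufficient, and $\sr(F_{Q'},\vec0)>n-n/r$.

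\medskip\noindent\emph{Parameters.}
There is an absolute constant $c'$ such that $K\leq n\leq Kr^{c'}$ and $|F_{Q'}|\leq nr^{c'}$, and such that $\sr(F_{Q'},\vec0)\leq r^{c'}$ when $\Psi$ is true. Take $\kappa=\lceil(c'/\varepsilon)\log r\rceil$. Then $r^{c'}\leq n^\varepsilon$. Also $n\leq r^{1/\delta}$ for $1/\delta=c'/\varepsilon+c'+1$, which gives $n/r\leq n^{1-\delta}$.
\end{proof}

\proofof{p:log}
\begin{proof}
One oracle call decides whether a set is sufficient. Split the features into $\lceil n/\rho\rceil$ parts of size at most $\rho$, test every union of parts, and keep a smallest sufficient union. The parts that meet a minimal reason form a sufficient union of size at most $\rho\cdot\sr(F,\vec x)$. At most $n$ further calls make the result inclusion-minimal.

For the converse, suppose that an algorithm as in the statement exists for every $C$. Fix $\beta\in(0,1)$, take $C\geq2c/\beta$, and apply Proposition~\ref{p:core} with $\kappa=\lceil r^\beta\rceil$. Then $\log n\geq r^\beta$. If $\Psi$ is true, the algorithm returns a reason of size at most
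\[
r^c\cdot\frac{n}{(\log n)^C}\leq Kr^{2c-\beta C}\leq K.
\]
If $\Psi$ is false, every reason has size greater than $K$. So sentences of size $r$ are decided in time $2^{O(r^\beta)}$ with a {\sc SAT} oracle. Every language in $\Sigma_2^p$ reduces to sentences of polynomial size, and $\beta$ is arbitrary. This contradicts the assumption.
\end{proof}

\proofof{p:maj}
\begin{proof}
Apply the low-error PCP to a formula of large length $\ell$. We may assume that each constraint is satisfiable on its own, since otherwise we can reject the formula at once. A \emph{local assignment} of a constraint gives values to its variables. Each constraint has at most $A=|\Sigma|^a$ local assignments. Put
\[
t=\lfloor b/(2a)\rfloor,\qquad g=\tfrac14(3/2)^t .
\]
Let $\mathcal W$ be the list of all walks $W=(W(1),\dots,W(L))$ in an expander on $\mathcal C$. Walks that use different edges are regarded as distinct. By (E3), we can choose $L=O(t\log A)=O(\log\ell)$ so that the following holds.
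\begin{quote}
$(*)$ For every $X\subseteq\mathcal C$ with $|X|\leq|\mathcal C|/4$, at most a fraction $A^{-t}/2$ of the walks have more than $L/2$ positions in $X$.
\end{quote}
Let $\deg(v)$ be the number of constraints containing the variable $v$, and set
\[
k_1=\sum_v\deg(v)\leq a|\mathcal C|,\qquad k_2=|\mathcal W|L^{2t},\qquad\tau=|\mathcal W|L^t.
\]

\noindent\emph{Features.}
For each variable $v$ and each $\sigma\in\Sigma$, create $\deg(v)k_2$ \emph{value features} of $(v,\sigma)$. Also create an \emph{array feature} $(e,W,G,\beta)$ for each $e\in[k_1]$, each $W\in\mathcal W$, each $t\times2$ array $G$ with entries in $[L]$, and each $t\times2$ array $\beta$ in which $\beta_{j,i}$ is a local assignment of $W(G_{j,i})$. The entries of $\beta$ need not agree with each other.

\medskip\noindent\emph{Formulas.}
A \emph{test} is a triple $(W,I,\alpha)$, where $W\in\mathcal W$, $I\in[L]^t$, and $\alpha_j$ is a satisfying local assignment of $W(I_j)$ for each $j\in[t]$. Its positive CNF has two kinds of clauses.
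\begin{itemize}
\item For each $j$ and each variable $v$ of $W(I_j)$, every value feature of $(v,\alpha_j(v))$ forms a unit clause.
\item For each $e\in[k_1]$, $\theta\in\{1,2\}^t$ and $J\in[L]^t$, let $G$ be the array whose $j$-th row has $I_j$ in position $\theta_j$ and $J_j$ in the other position. The \emph{$(e,\theta,J)$-clause} consists of all features $(e,W,G,\beta)$ with $\beta_{j,\theta_j}=\alpha_j$ for every $j$.
\end{itemize}
A set \emph{passes} a test if it satisfies its formula. There are at least $\tau$ tests. Let $F$ be the forest given by Proposition~\ref{p:cnf} for these formulas and the threshold $\tau$. The quantities $|\mathcal W|=|\mathcal C|D_0^{L-1}$, $L^{2t}$ and $A^{2t}=2^{O(b^2)}$ are all polynomially bounded in $\ell$. So $F$ is built in polynomial time.

\medskip\noindent\emph{Satisfiable formulas.}
Let $f$ satisfy all of $\mathcal C$. Select all value features of the pairs $(v,f(v))$. For each $(e,W,G)$, select the array feature whose local assignments are the restrictions of $f$. For each $(W,I)$, this set passes the test whose local assignments are the restrictions of $f$. Hence $\mr(F,\vec1)\leq2k_1k_2$.

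\medskip\noindent\emph{Unsatisfiable formulas.}
Suppose, for a contradiction, that a set $S$ with $|S|\leq gk_1k_2$ passes at least $\tau$ tests. Let $\Lambda_v$ be the set of $\sigma$ such that $S$ contains all value features of $(v,\sigma)$. Call a constraint \emph{listed} if it has a satisfying local assignment that gives each of its variables $v$ a value in $\Lambda_v$. Because of the unit clauses, all constraints $W(I_j)$ of a passed test are listed.

We bound the number of listed constraints by the usual random decoding argument (as in \cite{DS}). We have
\[
\sum_{C\in\mathcal C}\sum_{v\in C}|\Lambda_v|=\sum_v\deg(v)|\Lambda_v|\leq gk_1\leq ga|\mathcal C|.
\]
So at most $|\mathcal C|/8$ constraints contain a variable with $|\Lambda_v|>8ag$. Give each $v$ an independent uniform value in $\Lambda_v$, or an arbitrary value if $\Lambda_v$ is empty. Every remaining listed constraint is satisfied with probability at least $(8ag)^{-a}$. By soundness, these constraints make up a fraction of at most
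\[
(8ag)^a2^{-b}\leq(2a)^a2^{at-b}\leq(2a)^a2^{-b/2}\leq\tfrac18
\]
of $\mathcal C$, for large $\ell$. Thus at most $|\mathcal C|/4$ constraints are listed.

Call a walk \emph{ordinary} if at most $L/2$ of its positions hold listed constraints. Each walk has at most $L^tA^t$ tests. By $(*)$, the walks that are not ordinary have at most $\tau/2$ tests altogether. So $S$ passes at least $\tau/2$ tests on ordinary walks.

Fix $e\in[k_1]$. For each of these tests $(W,I,\alpha)$ and each pair $(\theta,J)$, choose a feature of $S$ in the $(e,\theta,J)$-clause. Give it a charge of $2^{-h}$, where $h$ is the number of indices $j$ for which $W(J_j)$ is listed. Since $W$ is ordinary, each test distributes a total charge of at least
\[
2^t\Big(\frac L2+\frac12\cdot\frac L2\Big)^t=\Big(\frac{3L}2\Big)^t.
\]

On the other hand, a feature $(e,W,G,\beta)$ receives a total charge of at most $1$. Indeed, if it is charged at all, every row of $G$ has an entry pointing to a listed constraint. Let $h$ be the number of rows in which both entries do. Then every charge to this feature equals $2^{-h}$. In any such charge, $\theta$ selects a listed entry in every row, which leaves at most $2^h$ choices of $\theta$. Finally, the feature and $\theta$ together determine $I$, $\alpha$ and $J$.

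So $S$ contains at least $\frac\tau2(3L/2)^t=2gk_2$ array features with first coordinate $e$. Summing over $e$ gives $|S|\geq2gk_1k_2$, a contradiction. Hence $\mr(F,\vec1)>gk_1k_2$.

\medskip
An algorithm of ratio $g/2$ therefore decides satisfiability. Since $g/2=2^{\Omega(\sqrt{\log\ell})}$ and $|F|\leq\poly(\ell)$, we have $g/2\geq2^{\gamma\sqrt{\log|F|}}$ for some constant $\gamma>0$ and all large $\ell$.
\end{proof}

\proofof{p:alg}
\begin{proof}
Let $k=\mr(F,\vec x)$ and $\tau=\lfloor m/2\rfloor+1$. Only trees with $T_i(\vec x)=1$ can be forced, so $i$ ranges over these trees. For each $0$-leaf of $T_i$, take the set of features on which the path to that leaf disagrees with $\vec x$. These sets form a positive CNF $\Phi_i$, and $S$ is sufficient for $T_i$ if and only if it satisfies $\Phi_i$. There are at most $|F|$ clauses in total.

Solve the following linear relaxation of the \textsc{Partial MaxSAT} encoding of \cite{source}. Minimize $\sum_v\xi_v$ subject to
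\[
\sum_{v\in C}\xi_v\geq\eta_i\quad(C\in\Phi_i),\qquad\sum_i\eta_i\geq\tau,\qquad\xi_v\geq0,\qquad0\leq\eta_i\leq1.
\]
The optimum is at most $k$. Let $I=\{i:\eta_i\geq1/\sqrt m\}$. The other indices contribute at most $\sqrt m$ to $\sum_i\eta_i$, so $|I|\geq\tau-\sqrt m$. The vector $\sqrt m\,\xi$ is a fractional hitting set for all clauses of the $\Phi_i$ with $i\in I$.

If $|I|<\tau$, compute a minimum fractional hitting set for each $\Phi_i$ with $i\notin I$. At least $\tau-|I|$ of them have weight at most $k$, because a minimal majoritary reason satisfies at least $\tau$ formulas. Add the $\tau-|I|\leq\sqrt m$ lightest ones to $\sqrt m\,\xi$.

In either case, we have identified at least $\tau$ formulas whose clauses have a common fractional hitting set of weight at most $2\sqrt m\,k$. For a family of at most $|F|$ sets, the greedy algorithm finds a hitting set of size at most $1+\ln|F|$ times the fractional optimum \cite{Lov}. This set is sufficient for at least $\tau$ trees. Deleting features for as long as this remains true yields a majoritary reason of the required size.
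\end{proof}

\end{document}
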